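# Optimal Quantum Inference for Multilayer Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rattew, Huang, Guo, Pira and Rebentrost (2025) showed that a quantum computer can sample, with error $\epsilon$, from the output of a $k$-layer residual convolutional network on $N$ pixels. For constant $k$, their algorithm calls the input $O(\log(\sqrt N/\epsilon)^{2k+1})$ times and uses $O(2^k\log N)$ ancillary qubits. We determine the query complexity of this task. For the same network and the same data access, it is
$$\Theta\big(\rho^k\log(1/\epsilon)\big),\qquad \rho=\frac{5\sqrt\pi+8}{5\sqrt\pi-8}\approx 19.56,$$
with constants independent of $k$, $N$ and $\epsilon$. The upper bound holds for every $N$, is gate-efficient, and uses $\tilde O(k\log N)$ qubits. The lower bound holds for $\epsilon\le 1/200$ and sufficiently large $N$, even if individual input entries can be queried. If the layers have spectral norms at most $w_1,\dots,w_k\le 1$, then the worst-case cost is polynomial in $k$ exactly when $\sum_\ell w_\ell=O(\log k)$. The algorithm writes the entire non-linear forward pass as one block of the inverse of a single matrix.

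## 1 Introduction

Residual networks (He et al., 2016) alternate linear maps with non-linear activations, skip connections and normalizations. Quantum computers can apply structured linear maps to very large amplitude-encoded vectors, but the non-linear steps are harder. Early quantum algorithms for neural networks measured each layer and re-encoded the result (Allcock et al., 2020; Kerenidis et al., 2020), at a cost polynomial in the inverse error.

Rattew et al. (2025) gave a coherent implementation of a multilayer residual network, building on non-linear amplitude transformations (Guo et al., 2024; Rattew & Rebentrost, 2023). Their main result, Theorem 2, has circuit depth $O(\log(\sqrt N/\epsilon)^{2k+1}(T_X+n^2))$ and uses $O(2^kn)$ ancillas. Here $N=2^n$ is the number of pixels and $T_X$ is the cost of preparing the input. Each layer calls the previous one inside two nested polynomial approximations, so the logarithms multiply. Those authors ask whether exponential growth in $k$ can be avoided, and suspect that in general it cannot. The survey of Ji et al. (2026) also lists the dependence on depth as open.

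**Main Contributions.** We give matching upper and lower bounds for this architecture.

- In Section 2, we represent non-linear functions of a vector by matrix pencils. Each pencil has a *gain*, which bounds its sensitivity to the input. A chain of pencils can be evaluated at a cost governed by the product of the gains, with one factor of $\log(1/\epsilon)$ for the whole chain.
- In Section 3, we construct a pencil for a residual block with gain arbitrarily close to $\rho$. Any fixed loss per layer would change the base of the exponential. We avoid such a loss through an inequality for the error function.
- In Section 4, we prove that $O(\rho^k\log(1/\epsilon))$ queries suffice (Theorem 2) and that $\Omega(\rho^k\log(1/\epsilon))$ are necessary (Theorem 3). For arbitrary layer norms, the bounds match up to a polynomial in $k$.

We now specify the network of Rattew et al. (2025). The input $X$ is a real $4\times\sqrt N\times\sqrt N$ tensor of unit norm, with red, green, blue and null channels. Four copies are concatenated to give $x_0=\frac12(1,1,1,1)^T\otimes\operatorname{vec}(X)\in\mathbb R^d$, where $d=16N$. With $f(t)=\operatorname{erf}(4t/5)$, the hidden layers are
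$$x_\ell=\mathcal R_{W_\ell}(x_{\ell-1}),\qquad \mathcal R_W(x)=\frac{x+f(Wx)}{\|x+f(Wx)\|},\qquad \ell=1,\dots,k.$$
Each $W_\ell$ is a real, zero-padded, stride-one $3\times3$ convolution on 16 channels, with $\|W_\ell\|\le1$. The output block applies an arbitrary real matrix with $\|W_{\rm out}\|\le1$:
$$\Psi(x)=\frac{\gamma(x)}{\|\gamma(x)\|},\qquad \gamma(x)=0.51\,x+0.49\,W_{\rm out}(x\odot x).$$
The coordinates are divided into $C$ equal consecutive groups, and $y_c$ is the sum of $\Psi(x_k)_j^2$ over group $c$.

**Definition 1** (Inference Problem; Rattew et al., 2025). Given a unitary $U_X$ with $U_X|0\rangle=\operatorname{vec}(X)$, output a class whose distribution $\tilde y$ satisfies $\|\tilde y-y\|\le\epsilon$.

**Comparison to Prior Work.** Table 1 summarizes the bounds. We know of no earlier improvement to the first row.

| | Queries to $U_X$ | Qubits | Intermediate measurements |
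|---|---|---|---|
| Rattew et al. (2025), constant $k$ | $O(\log(\sqrt N/\epsilon)^{2k+1})$ | $O(2^kn)$ | none |
| Theorem 2 | $O(\rho^k\log(1/\epsilon))$ | $O(k(n+\log p))$ | coarse calibration |
| Corollary 1 | $2^{O(k)}\log(1/\epsilon)$ | $O(k(n+\log p))$ | none |
| Theorem 3 | $\Omega(\rho^k\log(1/\epsilon))$ | any | any |

*Table 1: Cost of inference. Here $p=\Theta(k+\log(1/\epsilon))$. QRAM cells are not counted.*

Several of our ingredients are known.

Writing a rational expression as a block of the inverse of a linear pencil is classical (Schützenberger, 1961; Helton et al., 2006). Belovs et al. (2024) introduced transducers to compose quantum subroutines without logarithmic losses, and our gain is an analogue of their catalyst size. Chen et al. (2026) obtained logarithmic error dependence for a particular transducer. An et al. (2026) did so for general transducers under a resolvent bound, and gave composition rules and a Schur-complement interpretation. Bravo-Prieto et al. (2026) extract a desired operator from the inverse of an enlarged linear system, and Low (2026) also treats Schur complements of block-encoded matrices. Theorem 1 adapts this circle of ideas to nested non-linear maps. Rossi & Sarkar (2026) reduce the space needed for a single element-wise transform of a matrix.

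Exponential lower bounds for simulating non-linear dynamics are known from state discrimination (Childs & Young, 2016; Liu et al., 2021). To capture depth and error together, we instead use the polynomial method (Beals et al., 2001), in the spirit of the small-error search bound of Buhrman et al. (1999).

Our main new ingredients are the residual block with sharp gain, a calibration schedule that costs only a constant factor, and the matching hard instance.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\odot$ for the entrywise product. Scalar functions act entrywise on vectors. We write $(F_1,F_2)$ for a block row and $(F_1;F_2)$ for a block column. Implicit constants are absolute unless we say that $k$ is fixed. Set
$$\lambda=f'(0)=\frac{8}{5\sqrt\pi}\approx0.9027,\qquad \rho(w)=\frac{1+\lambda w}{1-\lambda w},\qquad\rho=\rho(1).$$
A *query* is one use of controlled $U_X$ or its inverse, and has depth $O(T_X)$. We allow arbitrary one- and two-qubit gates. As in Rattew et al. (2025), we neglect the finite precision of stored numbers and rotation angles.

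## 2 Quantum Matrix-Vector Arithmetic with Pencils

This section defines pencils, gives rules for combining them, and converts a chain of pencils into a circuit.

### 2.1 Block-Encodings and Pencils

A matrix $B$ is *explicit with normalization $\alpha$* if we have a circuit, making no queries to $U_X$, that block-encodes $B/\alpha$ exactly (Gilyén et al., 2019). Rectangular matrices are padded with zeros, and direct sums of spaces are labelled by flag qubits. A normalization can be increased with one extra rotation.

Adjoints, sums, products, tensor products and block matrices formed from a bounded number of explicit matrices are explicit. Their normalizations add or multiply, and their gate and qubit counts grow by a constant factor.

Both kinds of weights in the network are explicit.

- A convolution $W_\ell$ is a combination of at most 2304 tensor products of a channel matrix unit and two truncated shifts. Its coefficients are entries of $W_\ell$, so they have modulus at most one. A truncated shift is an adder whose overflow bit is an ancilla. Thus $W_\ell$ has normalization $O(1)$ and costs $O(n)$ gates.
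- For $W_{\rm out}$ we use the QRAM structure of Rattew et al. (2025, Definition B.3 and Lemma B.13). It prepares the normalized columns and block-encodes the diagonal matrix of column norms. Composing these operations encodes
$$V=\sum_j\big(|j\rangle\otimes W_{\rm out}|j\rangle\big)\langle j|$$
with normalization 1, depth $O(n^2)$ and $O(n)$ qubits.

For $z\in\mathbb C^d$, let $H(z)=\begin{pmatrix}0&z\\z^\dagger&0\end{pmatrix}$, acting on $\mathbb C^d\oplus\mathbb C$.

**Definition 2** (Pencil). A *pencil for a matrix $F$ over $z$* consists of an auxiliary space $\mathcal A$ and explicit matrices $A,S,T,P,Q$ such that
$$M=A-S\,(I_{\mathcal A}\otimes H(z))\,T\quad\text{is invertible},\qquad F=PM^{-1}Q.$$
It has *size* $\mu\ge2$ if the five matrices have normalization $\mu$ and $\|M^{-1}\|\le\mu$. It has *gain* $g$ if
$$L=PM^{-1}S,\qquad R=TM^{-1}Q$$
satisfy $\|L\|^2\le g$ and $\|R\|^2\le g$.

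Size and gain are upper bounds, required only at the given $z$. To first order, a perturbation $\dot z$ changes $F$ by $L(I\otimes H(\dot z))R$, so the gain bounds the local Lipschitz constant. We will track gains sharply and sizes only up to polynomials.

### 2.2 Operations on Pencils

**Lemma 1** (Pencil Arithmetic, Proof in Appendix A). *If $\|z\|\le2$, then $z$ has a pencil over itself of size $O(1)$ and gain 1.*

*Let $F_1,F_2$ have pencils over $z$ of size $\mu$ and gains $g_1,g_2$, with $\|F_i\|\le b_i$. Let $B_1,B_2$ be explicit with normalization $\mu$, with $\|B_i\|\le c_i$. Assume that $g_i,b_i,c_i$ are known numbers in $[1/\mu,\mu]$. Then, whenever the dimensions agree, the following matrices have pencils over $z$ of size $\mu^{O(1)}$.*

| Matrix | Gain |
|---|---|
| $F_1^\dagger$, $\ F_1\otimes I$, $\ I\otimes F_1$, $\ F_1+B_1$ | $g_1$ |
| $B_1F_1B_2$ | $c_1c_2g_1$ |
| $F_1\oplus F_2$ | $\max(g_1,g_2)$ |
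| $F_1+F_2$ | $g_1+g_2$ |
| $(F_1;F_2)$ | $\sqrt{g_1^2+g_2^2}$ |
| $F_1F_2$ | $g_1b_2+b_1g_2$ |
| $F_1^{-1}$, if its norm is at most $c\le\mu$ | $c^2g_1$ |

*Each construction uses the given circuits $O(1)$ times.*

**Lemma 2** (Power Series, Proof in Appendix A). *Let the square matrix $Y$ have a pencil of size $\mu$ and gain $g$, with $\|Y\|\le\theta<1$. Let $p$ be a power of two. Suppose that $(B_0,\dots,B_{p-1})$ is explicit with normalization $\mu$ and has norm at most $b$, where $g,b,(1-\theta)^{-1}\in[1/\mu,\mu]$. Then $\sum_{i<p}B_iY^i$ has a pencil of size $\mu^{O(1)}$ and gain $bg/(1-\theta)^2$. It uses the given circuits $O(1)$ times, with $O(\log p)$ additional gates and qubits.*

Neither the size nor the gain depends on the degree $p$. This is why the degrees used in different layers will not multiply.

### 2.3 Evaluating a Chain of Pencils

**Theorem 1** (Chain Evaluation, Proof in Appendix A). *There is an absolute constant $c$ with the following property. Let $z_0=U|0\rangle\in\mathbb C^d$ for a unitary $U$. For $j=1,\dots,m$, suppose that $z_j\in\mathbb C^d$ has a pencil over $z_{j-1}$ of size $\mu_j$ and gain $g_j\in[1,\mu_j]$, whose circuits act on at most $q$ qubits. Assume $\|z_m\|\le2$, and define*
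$$K_0=\Gamma_0=1,\qquad K_j=g_jK_{j-1}+\mu_j^c,\qquad \Gamma_j=\Gamma_{j-1}+\mu_j^cK_{j-1}.\tag{1}$$
*For $0<\eta\le1/2$, there is a unitary circuit $\mathcal U$ on $O((m+1)q)$ qubits such that*
$$\big\|8(\langle0|\otimes I)\,\mathcal U|0\rangle-z_m\big\|\le\eta.$$
*It consists of $O((K_m+\Gamma_m)\log(1/\eta))$ rounds. Each round uses controlled $U^{\pm1}$ and each of the pencil circuits $O(1)$ times, together with $O((m+1)^2q)$ other gates.*

Substituting each pencil into the next produces a block tridiagonal matrix. We show that it has normalization 3 and an inverse of norm at most $\Gamma_m$, and we invert it once. In (1), only the gains are compounded across all layers.

## 3 Architectural Blocks

We begin with a direct application of the preceding rules. Throughout this section, $W$ is a convolution as above and $p$ is a power of two larger than a suitable constant.

**Lemma 3** (Blocks with Constant Gain, Proof in Appendix B). *Let $z\in\mathbb R^d$ satisfy $1/2\le\|z\|\le2$. Each of $\mathcal R_W(z/\|z\|)$ and $\Psi(z/\|z\|)$ is within $2^{-\Omega(p)}$ of a real vector that has a pencil over $z$ of size and gain $O(1)$. The circuits do not depend on $z$. They use $O(n+p)$ gates and $O(n+\log p)$ qubits, and in the second case $O(1)$ calls to $V$.*

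This already gives $2^{O(k)}\log(1/\epsilon)$ queries. To obtain the optimal base, we make two changes. First, we postpone exact normalization by using the homogeneous map
$$\Phi_W(z)=z+\|z\|\,f(Wz/\|z\|),$$
whose direction is $\mathcal R_W(z/\|z\|)$. Second, we expand $f$ around a rough classical estimate of its argument.

**Definition 3** (Sketch). A *$\delta$-sketch* of $a\in\mathbb R^d$ is a classically known vector $\tilde a\in\mathbb R^d$ with $O(\delta^{-2})$ non-zero entries, such that $|\tilde a_j|\le|a_j|$ and $|\tilde a_j-a_j|\le6\delta$ for all $j$.

**Lemma 4** (Calibration, Proof in Appendix B). *Let $a\in\mathbb R^d$ and $0<\delta,\zeta\le1/2$. Suppose that a circuit satisfies $\|\alpha(\langle0|\otimes I)\mathcal U|0\rangle-a\|\le2\delta$, for a known $\alpha=O(1)$. Then $O(\delta^{-4}\log(1/(\delta\zeta)))$ runs of controlled $\mathcal U$ give, with probability at least $1-\zeta$, a $\delta$-sketch of $a$ and an estimate of $\|a\|$ with error at most $3\delta$.*

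At large coordinates, the curvature of $f$ adds to the gain. At those same coordinates $f$ saturates, so the residual branch cancels less of the skip connection. The next lemma shows that the second effect compensates for the first.

**Lemma 5** (Curvature and Saturation, Proof in Appendix B). *Let $\phi=f/\lambda$. For $\tilde a\in\mathbb R^d$, put*
$$D=\operatorname{diag}(\phi'(\tilde a)),\qquad b=\phi(\tilde a)-D\tilde a,\qquad\sigma=\|\tilde a\|^2-\|\phi(\tilde a)\|^2.$$

1. *If $\beta>0$ and $\beta^2\ge\sigma$, then $\|(D,\,b/\beta)\|\le1$.*
2. *If $|\tilde a_j|\le|a_j|$ for all $j$, and $\|a\|\le w\le1$, then $0\le\sigma\le w^2$ and*
$$\frac{1+\lambda\sqrt{w^2+\sigma}}{1-\|f(a)\|}\le\rho(w).$$

**Lemma 6** (Residual Block with Sharp Gain, Proof in Appendix B). *There is an absolute constant $\delta_0\in(0,1/100]$ such that the following holds whenever $2^{-p}\le\delta\le\delta_0$. Let $\|W\|\le w\le1$. Let $z\in\mathbb R^d$ satisfy $|\|z\|-1|\le\delta$, and suppose that a $\delta$-sketch of $Wz/\|z\|$ is given.*

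*Then we can construct a pencil over $z$, of size $\delta^{-O(1)}$ and known gain $g\in[1,3]$, for a real vector $\hat\Phi$ satisfying*
$$\|\hat\Phi-\Phi_W(z)\|=O(2^{-p}),\qquad\frac1{12}\le\|\hat\Phi\|\le2,\qquad\frac{g}{\|\hat\Phi\|}\le\rho(w)\,(1+O(\delta)).$$
*Its circuits use $O(\delta^{-2}(n+p))$ gates and $O(n+\log p)$ qubits.*

The approximation error is $O(2^{-p})$ regardless of $\delta$. The sketch only selects an expansion point, so its accuracy need not improve as $\epsilon\to0$.

## 4 Architectures

We now assemble the network. Given known bounds $\|W_\ell\|\le w_\ell\le1$, put
$$\Lambda=\prod_{\ell=1}^k\rho(w_\ell).$$
The setting of Rattew et al. (2025) is $w_\ell=1$ for all $\ell$, where $\Lambda=\rho^k$.

**Theorem 2** (Inference for Multilayer Residual Networks). *Let $k\ge1$ and $0<\epsilon\le1/2$. For a suitable $p=\Theta(k+\log(1/\epsilon))$, a quantum algorithm samples from a distribution within total variation distance $\epsilon$ of $y$. In the worst case it uses*
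$$O\big(\rho^k\log(1/\epsilon)\big)$$
*queries to $U_X$ and calls to $V$. It acts on $O(k(n+\log p))$ qubits and has total circuit depth*
$$O\Big(\rho^k\log(1/\epsilon)\,\big(T_X+n^2+k^5(n+p)\big)\Big).$$
*For general bounds $w_\ell$, the same statements hold with $k^{O(1)}\Lambda$ in place of $\rho^k$.*

Halving $\epsilon$ gives the guarantee in Definition 1.

*Proof.* **Parameters.** For $1\le\ell\le k$, set
$$\delta_\ell=\frac{\delta_0}{\min(\ell,\,k+1-\ell)^2},\qquad\zeta_\ell=\epsilon\,2^{\ell-k-3},$$
and let $\delta_{k+1}=\delta_0$. Then $\sum_\ell\delta_\ell=O(1)$ and $\delta_{\ell+1}/\delta_\ell\in[1/4,4]$. Take $p$ to be a power of two that is a sufficiently large multiple of $k+\log(1/\epsilon)$. In particular, $2^{-p}\le\delta_\ell$ for all $\ell$.

**Building the chain.** Start from $z_0=x_0$, which is prepared by $U_X$ and two Hadamard gates. Suppose that the chain has been built up to a real vector $z_{\ell-1}$ with $|\|z_{\ell-1}\|-1|\le\delta_\ell$. Stage $\ell$ has three steps.

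1. Apply Theorem 1 with $\eta=\delta_\ell$, followed by the block-encoding of $W_\ell$. Up to a known constant factor, this encodes a vector within $2\delta_\ell$ of $a=W_\ell z_{\ell-1}/\|z_{\ell-1}\|$. Use Lemma 4 to obtain a $\delta_\ell$-sketch of $a$.
2. Temporarily append the pencil for $\hat\Phi$ from Lemma 6. Apply Theorem 1 and Lemma 4 with accuracy parameter $\delta_{\ell+1}/100$. This gives a number $\nu$ with $|\nu-\|\hat\Phi\||\le0.03\,\delta_{\ell+1}$.
3. Replace the temporary pencil by one for $z_\ell=\hat\Phi/\nu$.

Since $\nu\ge1/13$, we have $|\|z_\ell\|-1|\le\delta_{\ell+1}$, and the induction continues. By Lemmas 1 and 6, the pencil for $z_\ell$ has gain and size
$$g_\ell=\rho(w_\ell)(1+c_1\delta_\ell),\qquad\mu_\ell=\delta_\ell^{-c_1},$$
for an absolute constant $c_1$. After stage $k$, append the pencil for $\Psi$ from Lemma 3, and call its output $z_{k+1}$.

We allow failure probability $\zeta_\ell$ in each use of Lemma 4, for a total of at most $\epsilon/2$. If a reported sketch has norm greater than 1, or if $\nu\notin[1/13,3]$, we stop and output a fixed class. Otherwise the circuits are well defined and obey the same resource bounds even after a failure. For the error analysis, assume that no failure occurs.

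**Accuracy.** For non-zero vectors $u,v$,
$$\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|.\tag{2}$$
On the unit sphere, $x\mapsto x+f(Wx)$ is $(1+\lambda)$-Lipschitz and has norm at least $1-\lambda$. Hence $\mathcal R_W$ is $2\rho$-Lipschitz there. Similarly, $\gamma$ is 2-Lipschitz and has norm at least $0.02$, so $\Psi$ is 200-Lipschitz.

By Lemma 6, $z_\ell/\|z_\ell\|$ is within $O(2^{-p})$ of $\mathcal R_{W_\ell}(z_{\ell-1}/\|z_{\ell-1}\|)$. Let $\eta$ be a small constant multiple of $\epsilon$. Our choice of $p$ gives
$$\|z_{k+1}-\Psi(x_k)\|\le O((2\rho)^k2^{-p})+2^{-\Omega(p)}\le\eta.$$

Apply Theorem 1 to the full chain with error $\eta$. The branch with all ancillas zero is within $\eta/4$ of $\Psi(x_k)/8$. With one more ancilla, multiply this branch by $8\sin(\pi/26)<1$. Its norm is then $\sin(\pi/26+O(\eta))$.

Six iterations of amplitude amplification (Brassard et al., 2002) multiply this angle by 13. The resulting state is within $O(\eta)$ of $|0\rangle\otimes\Psi(x_k)$. We measure it and output the group containing the observed coordinate. Including calibration failures, the total variation error is at most $\epsilon$.

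**Cost.** Suppose first that all $w_\ell=1$. Since $\prod_\ell(1+c_1\delta_\ell)=O(1)$ and $\mu_j\le(2j)^{O(1)}$, the recurrence (1) gives
$$K_\ell=O\Big(\rho^\ell\Big(1+\sum_{j\ge1}\rho^{-j}(2j)^{O(1)}\Big)\Big)=O(\rho^\ell).$$
We also have $\mu_j\le(2(k+1-j))^{O(1)}$. Writing $t=k+1-\ell$, we obtain
$$\Gamma_\ell=O\Big(\sum_{j\le\ell}\rho^j\,\big(2(t+\ell-j)\big)^{O(1)}\Big)\le\rho^\ell(2t)^{O(1)}.$$
The temporary chain in step 2 satisfies the same estimates.

Stage $\ell$ makes at most $(2t)^{O(1)}\log(1/\epsilon)$ runs, each with at most $\rho^\ell(2t)^{O(1)}$ rounds. All stages together therefore use at most
$$\rho^{k+1}\log(1/\epsilon)\sum_{t\ge1}\rho^{-t}(2t)^{O(1)}=O(\rho^k\log(1/\epsilon))$$
rounds. The output pencil has constant size and gain, so $K_{k+1}+\Gamma_{k+1}=O(\rho^k)$. The final evaluation thus takes $O(\rho^k\log(1/\epsilon))$ rounds as well.

Each round makes $O(1)$ queries and $O(1)$ calls to $V$. It uses
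$$O\Big(\sum_\ell\delta_\ell^{-2}(n+p)+k^2(n+\log p)\Big)=O(k^5(n+p))$$
other gates. The qubit bound follows from Theorem 1.

For general $w_\ell$, use $\mu_\ell\le(2k)^{O(1)}$. Every partial product of the gains is $O(\Lambda)$, so (1) gives $K_\ell+\Gamma_\ell\le(2k)^{O(1)}\Lambda$. The rest of the count contributes only further powers of $k$. ∎

Calibration can be omitted at the price of a larger base.

**Corollary 1** (Inference without Intermediate Measurements). *A unitary circuit on $O(k(n+\log p))$ qubits prepares $|0\rangle\otimes\Psi(x_k)$ to error $\epsilon$. It uses $2^{O(k)}\log(1/\epsilon)$ queries and has depth $2^{O(k)}\log(1/\epsilon)(T_X+n^2+p)$.*

*Proof.* Use Lemma 3 for all $k+1$ blocks. Then (1) gives $K_{k+1}+\Gamma_{k+1}=2^{O(k)}$. The accuracy analysis and final amplification are as above, with error $2^{-\Omega(p)}$ per block. ∎

### 4.1 A Matching Lower Bound

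**Theorem 3** (Optimality, Proof in Appendix C). *Let $w_1,\dots,w_k\in[0,1]$ satisfy $\Lambda\ge2$. Let $0<\epsilon\le1/200$, $N\ge(\Lambda/\epsilon)^3$ and $C=2$. There are convolutions with $\|W_\ell\|=w_\ell$ such that, for every $W_{\rm out}$ of norm at most one, any quantum algorithm for Definition 1 makes at least*
$$\frac{\Lambda}{32}\ln\frac1\epsilon$$
*queries in the worst case. The bound also holds for the total number of queries when the algorithm can additionally read entries of $X$, and partial sums of their squares, in superposition.*

Taking $w_\ell=1$ shows that the query bound in Theorem 2 is optimal up to an absolute constant. In particular, no circuit of size $\operatorname{poly}(k,n,\log(1/\epsilon))$ with black-box input access can handle all these networks, as Rattew et al. (2025) suspected.

Since $\ln\rho(w)$ is convex on $[0,1]$ and vanishes at zero,
$$e^{2\lambda\sum_\ell w_\ell}\le\Lambda\le\rho^{\sum_\ell w_\ell}.$$
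At fixed $\epsilon\le1/200$, the worst-case query complexity over all $N$ is therefore polynomial in $k$ if and only if $\sum_\ell w_\ell=O(\log k)$.

### 4.2 Results in the Three Data Access Regimes

Fix $k$, as Rattew et al. (2025) do.

**Regime 1: QRAM for the input and weights.** Here $T_X=O(n^2)$ (Kerenidis & Prakash, 2017). The depth falls from $O(n^2\log(\sqrt N/\epsilon)^{2k+1})$ to $O(n^2\log(1/\epsilon)+\log^2(1/\epsilon))$. Theorem 3 covers this data structure, which stores entries and partial sums of squares.

**Regime 2: QRAM for the weights only.** The input to the residual blocks is a tensor product of a fixed number of classically known $O(N)$-dimensional vectors, so $T_X=O(N)$. The quantum depth falls from $\tilde O(N\log(1/\epsilon)^{2k})$ to $O(N\log(1/\epsilon)+\log^2(1/\epsilon))$.

**Regime 3: No QRAM.** Dropping the dense layer amounts to setting $W_{\rm out}=0$. Our other circuits use no QRAM, so the bound from Regime 2 applies.

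In the last two regimes the input is read in full, and Theorem 3 gives no lower bound on running time.

## 5 Conclusion

Inference for the residual architecture of Rattew et al. (2025) has quantum query complexity $\Theta(\rho^k\log(1/\epsilon))$. The nested logarithms and the exponential number of ancillas can both be removed. The remaining exponential comes from the network itself, since one layer can enlarge a component of its input by a factor approaching $\rho$ relative to the rest.

## 6 Future Work

The absolute constants in our upper bound are large, and we have not optimized them. It remains open whether the optimal base can be reached without calibration, and whether the factor $k^{O(1)}$ for small layer norms can be removed from the query bound. Theorem 3 counts total queries, so it also leaves room for trade-offs between circuit depth and the number of parallel queries.

# Technical Appendices

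Appendix A proves the results on pencils, Appendix B treats the architectural blocks, and Appendix C proves the lower bound. Appendix D states the external results used in these proofs.

## A Quantum Matrix-Vector Arithmetic with Pencils

We repeatedly use the following identity. If $Z$ and $J=A-BZ^{-1}E$ are invertible, then
$$\begin{pmatrix}A&B\\E&Z\end{pmatrix}^{-1}=\begin{pmatrix}0&0\\0&Z^{-1}\end{pmatrix}+\begin{pmatrix}I\\-Z^{-1}E\end{pmatrix}J^{-1}\begin{pmatrix}I&-BZ^{-1}\end{pmatrix}.\tag{3}$$

**Proof of Lemma 1.** Replacing $(S,T)$ by $(tS,T/t)$ leaves $M$ and $F$ unchanged. It changes the bounds to $\|L\|^2\le t^2g$ and $\|R\|^2\le g/t^2$. We call this *rescaling*. Every $t$ used below is known and lies between $\mu^{-O(1)}$ and $\mu^{O(1)}$.

*The variable.* Take $A=I$, $S=(I;0)$, $T=(0,I)$, $P=(I,0)$ and $Q=(0;I)$. Then
$$M^{-1}=\begin{pmatrix}I&H(z)\\0&I\end{pmatrix},\qquad F=H(z),\qquad L=R=I.$$
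Multiplying $P$ and $Q$ by coordinate maps selects the block $z$.

*Constants.* An explicit matrix $B$ has the pencil $A=Q=I$, $P=B$, $S=T=0$, for which $L=R=0$.

*Adjoints and tensor products.* The tuple $(A^\dagger,T^\dagger,S^\dagger,Q^\dagger,P^\dagger)$ represents $F^\dagger$ and replaces $(L,R)$ by $(R^\dagger,L^\dagger)$. To tensor $F$ with an identity, tensor all five matrices with it and absorb the new register into $\mathcal A$.

*Explicit factors.* Replace $P$ by $B_1P$ and $Q$ by $QB_2$, and rescale with $t^2=c_2/c_1$.

In the four binary operations, take $\mathcal A=\mathcal A_1\oplus\mathcal A_2$, $S=S_1\oplus S_2$ and $T=T_1\oplus T_2$. In the first three, also take $A=A_1\oplus A_2$.

*Direct sum.* With $P=P_1\oplus P_2$ and $Q=Q_1\oplus Q_2$, we get $L=L_1\oplus L_2$ and $R=R_1\oplus R_2$.

*Sum.* With $P=(P_1,P_2)$ and $Q=(Q_1;Q_2)$, we get $L=(L_1,L_2)$ and $R=(R_1;R_2)$. Both squared norms are at most $g_1+g_2$. This also covers the addition of a constant.

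*Block column.* Put $g=\sqrt{g_1^2+g_2^2}$, and rescale pencil $i$ with $t_i^2=g/g_i$. Take $P=P_1\oplus P_2$ and $Q=(Q_1;Q_2)$. Then $L=L_1\oplus L_2$ and $R=(R_1;R_2)$, so
$$\|L\|^2\le g,\qquad\|R\|^2\le(g_1^2+g_2^2)/g=g.$$

*Product.* Rescale with $t_1^2=b_2$ and $t_2^2=1/b_1$. Take
$$A=\begin{pmatrix}A_1&-Q_1P_2\\0&A_2\end{pmatrix},\qquad P=(P_1,0),\qquad Q=(0;Q_2).$$
The upper right block of $M^{-1}$ is $M_1^{-1}Q_1P_2M_2^{-1}$. Hence
$$F=F_1F_2,\qquad L=(L_1,F_1L_2),\qquad R=(R_1F_2;R_2).$$
Both squared norms are at most $g_1b_2+b_1g_2$.

*Inverse.* Take
$$A=\begin{pmatrix}0&-P_1\\Q_1&A_1\end{pmatrix},\quad S=(0;S_1),\quad T=(0,T_1),\quad P=(I,0),\quad Q=(I;0).$$
The Schur complement of $M_1$ in $M$ is $F_1$. By (3), $F=F_1^{-1}$, $L=F_1^{-1}L_1$ and $R=-R_1F_1^{-1}$.

In every case, these formulas bound $\|M^{-1}\|$ and the five normalizations by $\mu^{O(1)}$. ∎

**Proof of Lemma 2.** Let $\Sigma=\sum_{i=0}^{p-2}|i+1\rangle\langle i|$. This truncated shift is explicit with $O(\log p)$ gates. Since $\Sigma^p=0$,
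$$\sum_{i<p}B_iY^i=(B_0,\dots,B_{p-1})\,(I-\Sigma\otimes Y)^{-1}\,(|0\rangle\otimes I).$$
The inverse has norm at most $(1-\theta)^{-1}$, and $\Sigma\otimes Y=(\Sigma\otimes I)(I\otimes Y)$ has gain $g$. A bounded number of applications of Lemma 1 gives the claim. ∎

**Proof of Theorem 1.** *Normalizing the pencils.* Up to a permutation of columns, $H(z_j)$ is $z_j\oplus z_j^\dagger$. By Lemma 1 it has a pencil over $z_{j-1}$ of gain $g_j$ and size $\bar\mu_j=\mu_j^{O(1)}$.

Divide its matrix $A$ by $\bar\mu_j^2$, and divide $S,T,P,Q$ by $\bar\mu_j$. This leaves $F,L,R$ unchanged. The new matrices $A_j,S_j,T_j,P_j,Q_j$ have normalization 1, and $\|M_j^{-1}\|\le\bar\mu_j^3$.

*Substitution.* Define
$$\mathcal L_0=\begin{pmatrix}0&U\\U^\dagger&0\end{pmatrix},\qquad\mathcal Q_0=Q_0=I\oplus|0\rangle,\qquad\mathcal P_0=P_0=Q_0^\dagger.$$
For $j\ge1$, let a hat denote the tensor product with $I_{\mathcal A_j}$, and set
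$$\mathcal L_j=\begin{pmatrix}A_j&S_j\hat{\mathcal P}_{j-1}\\\hat{\mathcal Q}_{j-1}T_j&\hat{\mathcal L}_{j-1}\end{pmatrix},\qquad\mathcal P_j=(P_j,0),\qquad\mathcal Q_j=(Q_j;0).$$
We claim that $\mathcal L_j$ is invertible and that
$$\mathcal P_j\mathcal L_j^{-1}\mathcal Q_j=H(z_j),\qquad\|\mathcal P_j\mathcal L_j^{-1}\|^2,\ \|\mathcal L_j^{-1}\mathcal Q_j\|^2\le K_j,\qquad\|\mathcal L_j^{-1}\|\le\Gamma_j.\tag{4}$$

For $j=0$, this follows from $\mathcal L_0^{-1}=\mathcal L_0$. Assume (4) for $j-1$. The Schur complement of the lower right block of $\mathcal L_j$ is
$$A_j-S_j(I\otimes H(z_{j-1}))T_j=M_j.$$
Thus (3) gives invertibility and the identity in (4). It also gives
$$\mathcal P_j\mathcal L_j^{-1}=\big(P_jM_j^{-1},\ -L_j\hat{\mathcal P}_{j-1}\hat{\mathcal L}_{j-1}^{-1}\big),$$
whose squared norm is at most $\bar\mu_j^6+g_jK_{j-1}$. The estimate for $\mathcal L_j^{-1}\mathcal Q_j$ is symmetric. Finally, (3) gives
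$$\|\mathcal L_j^{-1}\|\le\Gamma_{j-1}+\bar\mu_j^3(1+K_{j-1}).$$
Since $K_{j-1}\ge1$, a sufficiently large absolute constant $c$ in (1) proves (4).

*Block-encoding $\mathcal L_m$.* Let $\mathcal M_j$ be the space on which $M_j$ acts, and let $\mathcal M_0=\mathbb C^{2d}$. Then $\mathcal L_m$ acts on
$$\bigoplus_{j=0}^m\mathcal A_m\otimes\cdots\otimes\mathcal A_{j+1}\otimes\mathcal M_j$$
and is block tridiagonal in the level $j$. Up to identity factors, its diagonal blocks are $\mathcal L_0,A_1,\dots,A_m$. Its off-diagonal blocks are $S_j(I\otimes P_{j-1})$ and $(I\otimes Q_{j-1})T_j$. All these blocks have normalization 1.

Use one register for the level and one for each $\mathcal A_j$ and $\mathcal M_j$. Registers not used at a given level are required to be zero. Testing this takes $O((m+1)q)$ gates per level.

Each of the three block diagonals can now be encoded with normalization 1. Controlled on the level, apply the encoding of the relevant block, or of zero if there is none. Then shift the level by $0$ or $\pm1$. Adding the three encodings gives normalization 3. Each pencil circuit is used $O(1)$ times, and $U$ occurs only in the block $I\otimes\mathcal L_0$.

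*Inversion.* Drop the subscript $m$ from $\mathcal L,\mathcal P,\mathcal Q$, and put $\kappa=K_m+\Gamma_m$. Define
$$\mathcal G=\begin{pmatrix}\kappa^{-1}I&-\kappa^{-1/2}\mathcal P&0\\0&\mathcal L&-\kappa^{-1/2}\mathcal Q\\0&0&\kappa^{-1}I\end{pmatrix}.$$
Direct multiplication using (4) shows that
$$\mathcal G^{-1}=\begin{pmatrix}\kappa I&\kappa^{1/2}\mathcal P\mathcal L^{-1}&\kappa H(z_m)\\0&\mathcal L^{-1}&\kappa^{1/2}\mathcal L^{-1}\mathcal Q\\0&0&\kappa I\end{pmatrix}.$$
The three block diagonals of $\mathcal G^{-1}$ have norms at most $\kappa$, $\kappa$ and $2\kappa$. Hence $\|\mathcal G^{-1}\|\le4\kappa$.

The diagonal and superdiagonal of $\mathcal G$ have normalizations 3 and 1, so we can block-encode $\mathcal G/4$. Apply Fact 1 with $\theta=1/(16\kappa)$ and error $\eta/8$. Using $O(\kappa\log(1/\eta))$ rounds, this encodes $\mathcal G^{-1}/(8\kappa)$ to error $\eta/8$. Its upper right block is $H(z_m)/8$, whose last column contains $z_m/8$. Relabelling basis states gives $\mathcal U$. ∎

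## B Architectural Blocks

Each pencil in this appendix is built by a bounded number of applications of Lemmas 1 and 2.

**Proof of Lemma 3.** We describe three operations that preserve constant size and gain.

*Normalization.* Let $v$ be real with $1/100\le\|v\|\le2$. Put $Y=1-v^\dagger v/4$ and $\theta=(1-1/40000)^{1/2}$. Then $0\le Y\le\theta^2$, and
$$\frac v{\|v\|}=\frac v2\sum_{i\ge0}\binom{2i}{i}4^{-i}\theta^i\,(Y/\theta)^i.$$
The coefficients have Euclidean norm $O(1)$, and $|Y/\theta|\le\theta$. Lemma 2 applies to the first $p$ terms, and the omitted tail has norm $O(\theta^p)$.

*Activation.* Let $\Delta=\sum_j|j,j\rangle\langle j|$, which is an explicit isometry. For every vector $a$,
$$\operatorname{diag}(a)=\Delta^\dagger(a\otimes I),\tag{5}$$
so $\operatorname{diag}(a)$ has the same gain as $a$. Write $f(t)=\sum_{i\ge1}f_it^i$. Then
$$f(a)=\Big(\sum_{i\ge0}2^if_{i+1}\,(\operatorname{diag}(a)/2)^i\Big)a.$$
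Since $f$ is entire, these coefficients have Euclidean norm $O(1)$. For $\|a\|\le3/2$, Lemma 2 applies with $\theta=3/4$, and the truncation error is $O((3/4)^p)$.

*Dense layer.* For real $x$, we have $W_{\rm out}(x\odot x)=(x^\dagger\otimes I)Vx$, to which Lemma 1 applies.

Now normalize $z$, form $x+f(Wx)$ or $\gamma(x)$, and normalize again. For a unit vector $x$, the two intermediate norms lie in $[1-\lambda,1+\lambda]$ and $[0.02,1]$. For $p$ larger than a constant, the truncated versions therefore have norms in $[1/100,2]$. All the maps involved have Lipschitz constant $O(1)$ on the relevant sets, so the final error is $2^{-\Omega(p)}$.

Each coefficient row is a known $p$-dimensional vector tensored with an identity. By Fact 2 it is explicit with $O(p)$ gates. ∎

**Proof of Lemma 4.** This is a simple form of $\ell_\infty$ tomography (compare Kerenidis et al., 2020). Let $\xi=\alpha(\langle0|\otimes I)\mathcal U|0\rangle$.

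Measure $\mathcal U|0\rangle$ in the computational basis $O(\delta^{-4}\log(1/\zeta))$ times. By Fact 3, with probability at least $1-\zeta/2$, the empirical frequencies multiplied by $\alpha^2$ estimate every $|\xi_j|^2$, and also $\|\xi\|^2$, to within $\delta^2/2$. Taking a square root gives $\|\xi\|$ to within $\delta$, and hence $\|a\|$ to within $3\delta$.

Let $J$ consist of the indices for which the estimate of $|\xi_j|^2$ is at least $\delta^2/2$. We always have $|J|\le2\alpha^2/\delta^2$. If the estimates are accurate and $j\notin J$, then $|\xi_j|\le\delta$, so $|a_j|\le3\delta$. Set $\tilde a_j=0$ for these indices.

For each $j\in J$, estimate $\operatorname{Re}\xi_j$ to within $\delta$ using $O(\delta^{-2}\log(1/(\delta\zeta)))$ Hadamard tests. By Hoeffding's inequality, all these estimates succeed with probability at least $1-\zeta/2$. Each estimate $s_j$ is then within $3\delta$ of $a_j$. Set
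$$\tilde a_j=\operatorname{sign}(s_j)\max(|s_j|-3\delta,\,0).$$
This gives $|\tilde a_j|\le|a_j|$ and $|\tilde a_j-a_j|\le6\delta$. ∎

**Proof of Lemma 5.** We first show that, for every real $t$,
$$\big(\phi(t)-t\phi'(t)\big)^2\le\big(1-\phi'(t)^2\big)\big(t^2-\phi(t)^2\big).\tag{6}$$
The case $t=0$ is immediate. Otherwise, put
$$v=\phi'(t)=e^{-16t^2/25},\qquad u=\frac{\phi(t)}t=\int_0^1v^{s^2}\,ds.$$
For $s\in[0,1]$ we have $v\le v^{s^2}\le1-s^2+s^2v$, where the upper bound follows from convexity. Integrating gives $v\le u\le(2+v)/3$. Therefore
$$(u-v)^2\le\tfrac49(1-v)^2,\qquad(1-u^2)(1-v^2)\ge\frac{(1-v)(5+v)}9\,(1-v^2)\ge\tfrac59(1-v)^2.$$
Multiplying by $t^2$ proves (6).

For part 1, (6) and the Cauchy–Schwarz inequality give, for every $\xi$,
$$|b^\dagger\xi|^2\le\sigma\sum_j(1-D_{jj}^2)|\xi_j|^2.$$
Hence $D^2+bb^\dagger/\beta^2\preceq I$, as required.

For part 2, the function $t^2-\phi(t)^2$ is even and non-decreasing in $|t|$. Thus $0\le\sigma\le\|a\|^2-\|\phi(a)\|^2$. It follows that $\sigma\le w^2$ and
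$$\|f(a)\|\le\lambda\sqrt{w^2-\sigma}.$$
Put $h=w-\sqrt{w^2-\sigma}\ge0$. Concavity of the square root gives $\sqrt{w^2+\sigma}\le w+h$. Consequently,
$$\frac{1+\lambda\sqrt{w^2+\sigma}}{1-\|f(a)\|}\le\frac{1+\lambda w+\lambda h}{1-\lambda w+\lambda h}\le\frac{1+\lambda w}{1-\lambda w}.\qquad∎$$

**Proof of Lemma 6.** Write $r=\|z\|$ and $a=Wz/r$, and let $\tilde a$ be the sketch. Then $\|\tilde a\|\le\|a\|\le w$. Take $D,b,\sigma$ from Lemma 5, and define
$$\Theta(e)=f(\tilde a+e)-f(\tilde a)-f'(\tilde a)\odot e.$$
Since $0\le f'\le1$, the map $\Theta$ is 1-Lipschitz on $\mathbb R^d$. We will implement the exact decomposition
$$\Phi_W(z)=z+\lambda(DWz+br)+r\,\Theta(a-\tilde a).\tag{7}$$

*The norm.* The scalar $u=z^\dagger z-1$ has gain $2(1+\delta)$ and satisfies $|u|\le3\delta$. Write
$$\sqrt{1+u}=1+u/2+u^2\chi(u),\qquad\iota(u)=(1+u)^{-1/2}.$$
The Taylor coefficients of $\chi$ and $\iota$ have modulus at most one. Apply Lemma 2 with $Y=2u$ and $\theta=1/2$, multiplying the $i$th coefficient by $2^{-i}$. This shows that the $p$-term truncations $\hat\chi$ and $\hat\iota$ have gain $O(1)$. Set
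$$\hat r=1+u/2+u\cdot(u\hat\chi),\qquad\hat x=z\hat\iota.$$
Both $u$ and $u\hat\chi$ have modulus $O(\delta)$ and gain $O(1)$, so their product has gain $O(\delta)$. Hence $\hat r$ has gain $1+O(\delta)$, while $\hat x$ has gain $O(1)$. They are within $O(2^{-p})$ of $r$ and $z/r$, respectively.

*The affine part.* Put $\beta=\sqrt{\sigma+\delta^2}$ and
$$\Phi_1=z+\lambda\,(D,\,b/\beta)\begin{pmatrix}Wz\\\beta\hat r\end{pmatrix}.$$
The block row is a contraction by Lemma 5. Apply the block column rule, using $w+\delta$ as the norm bound for $W$ so that this bound is at least $\delta$. The gain of $\Phi_1$ is at most
$$1+\lambda\sqrt{(w+\delta)^2+\beta^2(1+O(\delta))^2}\le1+\lambda\sqrt{w^2+\sigma}+O(\delta).$$
The last step is the triangle inequality in $\mathbb R^2$, together with $\beta\le\sqrt\sigma+\delta$.

*The remainder.* Let $e=W\hat x-\tilde a$ and $E=\operatorname{diag}(e)$. By (5), both have gain $O(1)$. For small enough $\delta_0$,
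$$\|e\|\le3,\qquad\|E\|=\|e\|_\infty=O(\delta),\qquad\|E\|\le\tfrac12.$$
Put $B_i=\operatorname{diag}(f^{(i+2)}(\tilde a))/(i+2)!$. Cauchy's estimate on discs of radius 2 gives $\|B_i\|=O(2^{-i})$. By Lemmas 1 and 2,
$$v=\Big(\sum_{i<p}B_iE^i\Big)e$$
has gain $O(1)$.

We next show that $\|v\|=O(\delta)$. The terms with $i\ge1$ contribute $O(\|E\|\|e\|)=O(\delta)$. For $i=0$, the estimate $|f''(t)|=O(|t|)$ gives
$$\|B_0e\|=O(\|\tilde a\|\,\|e\|_\infty)=O(\delta).$$
Thus $E$ and $v$ both have norm $O(\delta)$ and gain $O(1)$. By the product rule, $\Phi_2=(Ev)\hat r$ has gain $O(\delta)$.

*Combining the parts.* Let $\hat\Phi=\Phi_1+\Phi_2$. The Taylor series of $f$ gives $\|Ev-\Theta(e)\|=O(2^{-p})$. We also have $\|e-(a-\tilde a)\|=O(2^{-p})$ and $|\hat r-r|=O(2^{-p})$. By (7),
$$\|\hat\Phi-\Phi_W(z)\|=O(2^{-p}).$$
Since $\Phi_W(z)=z+rf(a)$ and $\|f(a)\|\le\lambda<1$, it follows that
$$(1-O(\delta))(1-\|f(a)\|)\le\|\hat\Phi\|\le1+\lambda+O(\delta).$$
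The gain is
$$g=1+\lambda\sqrt{w^2+\sigma}+O(\delta),$$
which can be computed from the sketch. For small enough $\delta_0$, we have $g\in[1,3]$ and $\|\hat\Phi\|\in[1/12,2]$. Part 2 of Lemma 5 gives $g/\|\hat\Phi\|\le\rho(w)(1+O(\delta))$.

*Resources.* Each of $D$, $b/\beta$, $\tilde a$ and $(B_0,\dots,B_{p-1})$ equals its value at $\tilde a=0$ plus one correction for each $j$ in the support of $\tilde a$. A correction is $|j\rangle$ or $|j\rangle\langle j|$, tensored with a known row vector of dimension at most $p$ and norm $O(1)$.

A linear combination of these terms has normalization $O(\delta^{-2})$ and, by Fact 2, uses $O(\delta^{-2}(n+p))$ gates. There are at most $d+1$ terms, so the index register has $O(n)$ qubits. All norm and gain bounds used above can be taken between $\delta$ and $O(1)$. The size of the pencil is therefore $\delta^{-O(1)}$. ∎

## C The Lower Bound

**Proof of Theorem 3.** *The instance.* For $\omega\in\{0,1\}^N$, give pixel $j$ the red and green values
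$$\frac1{\sqrt{2N}}\big(1,\,(-1)^{\omega_j}\big),$$
and set its other channels to zero. Let $U_X$ be a fixed preparation of the input for $\omega=0$, followed by the indicated signs.

Every entry of $U_X$ is an affine function of $\omega$. The same is true of its inverse, its controlled version, and an oracle for the entries of $X$. Partial sums of squared entries do not depend on $\omega$.

Let $W_\ell$ act on each pixel separately, as $w_\ell$ times the following orthogonal map. On the red and green channels of the third and fourth copies of the input, it sends $(s,t)$ to $(-t,-s)$. On all other channels it is $-I$. This is a convolution supported on a single spatial offset, and $\|W_\ell\|=w_\ell$.

*The forward pass.* There are $8N$ non-zero coordinates. Call one *growing* if it belongs to the third or fourth copy at a pixel with $\omega_j=1$. There are $4|\omega|$ such coordinates. Call the other non-zero coordinates *shrinking*.

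Since $f$ is odd and $|f(t)|\le\lambda|t|$, every layer preserves all signs. By induction, the growing coordinates of $x_\ell$ have a common modulus $u_\ell$, and the shrinking coordinates have a common modulus $v_\ell$. With $h(t)=f(t)/(\lambda t)$ and $h(0)=1$,
$$\frac{u_\ell}{v_\ell}=\frac{u_{\ell-1}}{v_{\ell-1}}\cdot\frac{1+\lambda w_\ell h(w_\ell u_{\ell-1})}{1-\lambda w_\ell h(w_\ell v_{\ell-1})},\qquad u_0=v_0.\tag{8}$$
When $\omega=0$, we use (8) to define $u_\ell$.

We have $0<h(t)\le1$ and $h(t)\ge1-t^2/4$. The first two copies contain $4N$ shrinking coordinates, so $4Nv_\ell^2\le1$. Hence
$$v_\ell\le u_\ell\le\Lambda v_\ell\le\frac\Lambda{2\sqrt N}.$$
The logarithm of the last factor in (8) therefore falls short of $\ln\rho(w_\ell)$ by at most
$$\lambda w_\ell\Big(1+\frac1{1-\lambda}\Big)\frac{\Lambda^2}{16N}\le\frac{w_\ell\Lambda^2}N.$$
Since $\sum_\ell w_\ell\le\ln\Lambda\le\Lambda$, we obtain $u_k/v_k=\Lambda e^{-\xi}$ with $0\le\xi\le\Lambda^3/N\le\epsilon^3$.

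Put $q=|\omega|/N$. Class 0 consists of the first two copies, and its weight in $x_k$ is
$$\frac1{2-q+q\Lambda^2e^{-2\xi}}.$$
The derivative of this expression in $\xi$ has modulus at most $1/2$. The weight is thus within $\epsilon^3$ of
$$r(q)=\frac1{2+(\Lambda^2-1)q}.$$

For the output block, $\|W_{\rm out}(x_k\odot x_k)\|\le\|x_k\|_\infty\le\Lambda/(2\sqrt N)$. By (2),
$$\|\Psi(x_k)-x_k\|\le\Lambda/\sqrt N\le\epsilon^{3/2}.$$
Consequently,
$$|y_0-r(q)|\le\epsilon^3+2\epsilon^{3/2}.\tag{9}$$

*Reduction to polynomial approximation.* Suppose that the algorithm makes at most $J$ queries. We may assume $2J\le\Lambda\ln(1/\epsilon)$, since otherwise the theorem holds. Then
$$\frac{(2J)^2}{N}\le\epsilon^3\ln^2(1/\epsilon)\le\epsilon^2.$$

By Fact 4, there is a real polynomial $\pi$ of degree at most $2J$ such that $\pi(i/N)$ is the probability of output 0, averaged over all $\omega$ with $|\omega|=i$. At these grid points, $0\le\pi\le1$. Correctness of the algorithm and (9) also give
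$$|\pi(i/N)-r(i/N)|\le\epsilon+\epsilon^3+2\epsilon^{3/2}.$$

Let $B=\max_{[0,1]}|\pi|$. Every point of $[0,1]$ is within $1/(2N)$ of the grid. Markov's inequality (Fact 5) gives $B\le1+\epsilon^2B$, so $B\le2$. It follows that $|\pi'|\le4(2J)^2$ on $[0,1]$. Since also $|r'|\le\Lambda^2/4$,
$$\max_{[0,1]}|\pi-r|\le\epsilon+\epsilon^3+2\epsilon^{3/2}+3\epsilon^2\le2\epsilon.\tag{10}$$

*The degree bound.* Substitute $q=(1-t)/2$. Then
$$r=\frac2{\Lambda^2-1}\cdot\frac1{a-t},\qquad a=\frac{s^2+1}{s^2-1},\qquad s=\sqrt{\frac{\Lambda^2+1}2}.$$
Chebyshev's formula (Fact 5) and (10) imply
$$2\epsilon\ge\frac{\Lambda^2-1}{4(\Lambda^2+1)}\Big(\frac{s-1}{s+1}\Big)^{2J}.$$
As $\Lambda\ge2$, the prefactor is at least $3/20$. Moreover $s-1\ge(\Lambda-1)/2\ge\Lambda/4$, so
$$\frac{s-1}{s+1}\ge e^{-2/(s-1)}\ge e^{-8/\Lambda}.$$
We conclude that
$$J\ge\frac\Lambda{16}\ln\frac3{40\epsilon}\ge\frac\Lambda{32}\ln\frac1\epsilon,$$
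where the last inequality uses $\epsilon\le1/200$. ∎

## D Technical Results

**Fact 1** (Matrix Inversion; Gilyén et al., 2019, Corollaries 18 and 67). For $\theta,\eta\in(0,1/2]$, there is a real odd polynomial of degree $O(\theta^{-1}\log(1/\eta))$ that has modulus at most 1 on $[-1,1]$ and is within $\eta$ of $\theta/(2t)$ on $[\theta,1]$.

Consequently, suppose that $B$ is block-encoded with normalization 1 and that its non-zero singular values are at least $\theta$. Then $(\theta/2)B^+$ can be block-encoded to error $\eta$ with $O(\theta^{-1}\log(1/\eta))$ uses of that encoding and its inverse. Here $B^+$ is the pseudoinverse, so zero padding has no effect. The construction needs $O(1)$ extra qubits and, per use, a number of gates linear in the number of qubits.

**Fact 2** (State Preparation; Plesch & Brukner, 2011). A known unit vector whose dimension $p$ is a power of two can be prepared exactly with $O(p)$ one- and two-qubit gates.

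**Fact 3** (Dvoretzky–Kiefer–Wolfowitz Inequality; Massart, 1990). The empirical distribution function of $m$ independent real samples is uniformly within $t$ of the true distribution function, except with probability at most $2e^{-2mt^2}$. On this event, the frequency of every point and every interval is within $2t$ of its probability.

**Fact 4** (Polynomial Method; Beals et al., 2001). Suppose that an algorithm makes at most $J$ calls to oracles whose matrix entries are affine in $\omega\in\{0,1\}^N$. Then each output probability is a real polynomial in $\omega$ of degree at most $2J$. Its average over strings of Hamming weight $i$ is a polynomial in $i$ of degree at most $2J$.

**Fact 5** (Markov and Chebyshev; see Achieser, 1956). A real polynomial $\pi$ of degree at most $m$ satisfies $\max_{[0,1]}|\pi'|\le2m^2\max_{[0,1]}|\pi|$. For $a>1$,
$$\min_{\deg\pi\le m}\ \max_{t\in[-1,1]}\Big|\frac1{a-t}-\pi(t)\Big|=\frac{\big(a-\sqrt{a^2-1}\big)^m}{a^2-1}.$$
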